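# Multilevel Monte-Carlo without sensitivities: dimension-free evaluation counts for Initial Margin under Gaussian shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

To first order in the margin period, the funding cost of Initial Margin is proportional to $I=\mathbb E|Z(X)|$, where $Z(X)=\mathbb E[FY\mid X]$ is the vector of sensitivities of a payoff $F$ to a standard Gaussian shock $Y$ of $d$ risk factors. We show that $I$ can be computed without estimating this vector. Under a moment condition, implied by a moment of order above four, and a logarithmic small ball condition on $|Z(X)|$, we construct an unbiased estimator that uses only values of $F$. Its variance and its expected number of evaluations are bounded in terms of the constants in these conditions, independently of $d$. A mean-squared error $\epsilon^2$ therefore costs $\mathcal O(\epsilon^{-2})$ evaluations. Every method that draws its inner shocks independently needs at least order $\sqrt d\,\epsilon^{-2}$ in the worst case.

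In the multi-asset Black–Scholes model, with margin posted up to a date before maturity, we prove the small ball condition uniformly in $d$ for all European payoffs that have a bounded moment of order above four and $I$ bounded below. In the general problem some non-degeneracy is necessary: for bounded payoffs and a single scenario, the worst-case cost over all dimensions has exact order $\epsilon^{-2}\log(1/\epsilon)$.

## 1 Introduction

A member of a clearing house posts Initial Margin (IM) against the loss that its portfolio could suffer over a short liquidation period $\Delta$. To leading order in $\Delta$ this loss is Gaussian with standard deviation $\sqrt\Delta\,|Z_t|$, where $Z_t$ is the vector of sensitivities of the portfolio to the driving Brownian motions. Following [ADG+19], the cost of funding the margin up to a date $\tilde T$ is then a known multiple of
$$
\mathbb E\Big[\frac1{\tilde T}\int_0^{\tilde T}e^{-r_0t}\,|Z_t|\,\mathrm dt\Big], \tag{1.1}
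$$
where $r_0$ is the interest rate. Since $Z_t$ is itself a conditional expectation, (1.1) is a nested expectation.

Bourgey, De Marco, Gobet and Zhou [BDGZ20] studied this problem with one risk factor. They represented $Z_t$ by the likelihood ratio formula [BG96]. They proved that antithetic Multilevel Monte-Carlo (MLMC) reaches a mean-squared error $\epsilon^2$ at cost $\mathcal O(\epsilon^{-2})$ under a polynomial small ball condition, and they checked that condition for a butterfly option. The margin of that option thus costs no more, in order, than its price.

A cleared portfolio depends on many risk factors, and its margin involves all the sensitivities at once. We ask whether the same conclusion holds there. Let $X$ be a market scenario, $Y$ a standard Gaussian vector in $\mathbb R^d$ and $\xi$ an auxiliary noise, all independent. For a real measurable function $F$, set
$$
Z(x):=\mathbb E[F(x,Y,\xi)\,Y]\in\mathbb R^d,\qquad I:=\mathbb E\,|Z(X)|. \tag{1.2}
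$$
The payoff is a black box and may be discontinuous. An *evaluation* takes a pair $(x,y)$ and returns $F(x,y,\xi)$ with a fresh copy of $\xi$. No derivatives are available. The *cost* of an algorithm is its number of evaluations.

The difficulty is visible when $|F|=1$. Then $|Z|\le1$ in every dimension, while the average of $n$ inner samples $FY$ has mean-squared error $(d-|Z|^2)/n$. Our results are the following.

1. Under Assumptions 2.1 (moments) and 2.2 (logarithmic small ball estimate), $I$ has an unbiased estimator whose variance and expected cost are bounded independently of $d$ (Theorem 2.5). Under the moment assumption alone, the cost is $\mathcal O(\epsilon^{-2}\log^4(1/\epsilon))$, again uniformly in $d$.
2. Every algorithm with independent inner shocks needs order $\sqrt d\,\epsilon^{-2}$ evaluations in the worst case, even if $|F|=1$ and $|Z|\geq 1/6$ (Theorem 2.6).
3. Assumption 2.2 cannot simply be removed. For $|F|\le1$ and a single scenario, the worst-case cost over all $d$ has exact order $\epsilon^{-2}\log(1/\epsilon)$ (Theorem 2.7).
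4. In the Black–Scholes model with $\tilde T$ before maturity, both assumptions hold for every non-constant European payoff with a moment of order above four. The constants depend only on that moment, the dates and a lower bound on $I$ (Theorem 3.1). In particular the canonical rate extends to general payoffs, as [BDGZ20, Section 3.2] anticipated for one asset and their own estimator.

In the existing literature, MLMC [Gil08] has been adapted to nested expectations with a kink in [BHR15, GG19, GH19, HS23], among others. These methods average conditionally independent inner samples, so Theorem 2.6 applies to them when the integrand is $FY$. We borrow from this literature the antithetic difference and the removal of bias by a random level [RG15, BG15]. A decomposition of the outer function into smooth dyadic shells around its singularity appears in [Ngu27], which credits preprints of Dewasurendra for related ideas.

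The closest work on the dimension comes from property testing, and concerns one function with no outer expectation. There $|Z|^2$ is the degree-one weight. For bounded functions it can be estimated with $\mathrm{poly}(1/\epsilon)$ correlated queries, whatever $d$ is [MORS10], [DMN19, Lemmas 5 and 6]. On the Boolean cube, Bogdanov and Taschin [BT25] estimate the squared distance to linear functions with $\mathcal O(\epsilon^{-2}\log^3(1/\epsilon))$ queries, by combining noise rates placed at Chebyshev nodes. Our basic filter follows their idea. With independent samples, the factor $\sqrt d$ is known to be necessary for a single function [KV18, BT25].

Those guarantees are not enough for (1.2). Near zero, accuracy $\epsilon$ on $|Z|$ requires accuracy $\epsilon^2$ on $|Z|^2$, which makes the cost of order $\epsilon^{-4}$ for one scenario. Away from zero, the filter has a bias, and reducing the bias increases the variance. Our main new tool, Proposition 2.3, removes the bias exactly through a sum of squares, and has an error adapted to the size of $|Z|$. As a by-product, $|Z(x)|^2$ can be estimated at cost $\mathcal O(\epsilon^{-2})$, with no logarithm, given a moment of order above two.

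Section 2 treats the general problem (1.2), and Section 3 applies it to Initial Margin. The proofs of Theorems 2.6 and 2.7 are in the Appendix.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_a$ for the $L^a$ norm. Functions on $\mathbb R^d$ are integrated against the standard Gaussian measure. For $|t|\le1$, the operator $P_th(y)=\mathbb E\,h(ty+\sqrt{1-t^2}\,Y)$ multiplies the $k$-th Hermite chaos by $t^k$. Nelson's hypercontractive inequality [Jan97, Chapter 5] states that
$$
\|P_th\|_b\le\|h\|_a\qquad\text{if }1<a\le b,\quad t^2\le\frac{a-1}{b-1}. \tag{1.3}
$$
It also holds for vector-valued $h$, because $|P_th|\le P_t|h|$. For the average $\bar\zeta_n$ of $n$ independent copies of a real variable $\zeta$, the Marcinkiewicz–Zygmund inequality gives
$$
\|\bar\zeta_n-\mathbb E\zeta\|_a\le C_a\,n^{-1/2}\|\zeta\|_a,\qquad a\ge2. \tag{1.4}
$$
Constants $c,C>0$ may change from line to line. They never depend on $d$.

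## 2 Theoretical methodology

**Assumption 2.1.** *There exist $p\in(2,4]$ and $K<\infty$ such that $s(x):=\|F(x,Y,\xi)\|_p$ satisfies $\mathbb E[s(X)^{2p}]\le K$.*

By Jensen's inequality, this holds if $\mathbb E|F|^{2p}\le K$. It asks for more integrability than [BDGZ20, Assumption 2.2]. However, it bears on the scalar $F$, whereas the moments of the vector $FY$ grow with $d$.

**Assumption 2.2** (Logarithmic small ball estimate)**.** *There exist $\nu>4\frac{p+2}{p-2}$ and $K_\nu<\infty$ such that*
$$
\mathbb P(|Z(X)|\le z)\le K_\nu\,\big(\log(e/z)\big)^{-\nu},\qquad 0<z\le1 .
$$

Any polynomial small ball estimate, such as [BDGZ20, Assumption 2.3], implies this one.

We fix $r:=1+p/2$, so that $2<r\le3$ and $r<p$. We let $\rho$ be the largest reciprocal of an integer such that $\rho\le1/6$ and $\rho^2\le p/r-1$.

### 2.1 Multilevel Monte-Carlo estimator

Fix a scenario $x$ with $s(x)<\infty$. Let $\phi(y)=\mathbb E\,F(x,y,\xi)$, with chaos expansion $\phi=\sum_{k\ge0}\phi_k$. Then
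$$
\phi_1(y)=\langle Z(x),y\rangle,\qquad \|\phi_1\|_2=|Z(x)|\le s(x).
$$
We first estimate $\|\phi_1\|_2^2$, and then take the square root by a multilevel construction.

**Filters.** A *filter* is a finite family $\lambda=(t_a,c_a)_a$ of nodes $t_a\in[-\rho,\rho]$ and non-zero real weights $c_a$. Nodes may be repeated. We put
$$
\|\lambda\|=\sum_a|c_a|,\qquad \hat\lambda(k)=\sum_ac_at_a^k,\qquad P_\lambda\phi=\sum_ac_aP_{t_a}\phi=\sum_k\hat\lambda(k)\phi_k .
$$
The product of two filters is the family $(t_at'_b,c_ac'_b)_{a,b}$. Both $\|\cdot\|$ and $\hat\lambda(k)$ are multiplicative. The difference of two filters is their concatenation, with the weights of the second negated.

M. Riesz's interpolation formula [Zyg59, Chapter X] states that every trigonometric polynomial $S$ of degree at most $q$ satisfies
$$
S'(0)=\sum_{a=1}^{2q}\gamma_aS(\theta_a),\qquad \theta_a=\frac{(2a-1)\pi}{2q},\qquad \gamma_a=\frac{(-1)^{a+1}}{4q\sin^2(\theta_a/2)},
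$$
and that $\sum_a|\gamma_a|=q$. Define $\lambda_q=(\rho\sin\theta_a,\gamma_a/\rho)_a$. Taking $S=\sin^k$ gives $\hat\lambda_q(k)=\mathbf 1_{k=1}$ for $k\le q$. For $k>q$ we use $|\hat\lambda_q(k)|\le\|\lambda_q\|\rho^k$ and $3\rho\le1/2$. Hence
$$
\|\lambda_q\|=q/\rho,\qquad \hat\lambda_q(1)=1,\qquad \sup_{k\ne1}3^k|\hat\lambda_q(k)|\le (q/\rho)\,2^{-q}. \tag{2.1}
$$

Let $G$ be a standard Gaussian vector in $\mathbb R^d$. To sample a filter $\lambda$ at $G$, draw an index $a$ with probability $|c_a|/\|\lambda\|$, draw a fresh $Y$, and compute
$$
\zeta=\|\lambda\|\operatorname{sgn}(c_a)\,F\big(x,\;t_aG+\sqrt{1-t_a^2}\,Y,\;\xi\big). \tag{2.2}
$$
Then $\mathbb E[\zeta\mid G]=P_\lambda\phi(G)$. Let $\hat E(\lambda,n)$ and $\hat E'(\lambda,n)$ be two averages of $n$ such samples each, all independent given $G$. Their product $B(\lambda,n)$ costs $2n$ and satisfies
$$
\mathbb E\,B(\lambda,n)=\|P_\lambda\phi\|_2^2=\sum_k\hat\lambda(k)^2\|\phi_k\|_2^2. \tag{2.3}
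$$

**The squared norm at resolution $2^{-l}$.** For $l\ge0$, let $q$ be the least positive integer with $2^{q-l}\ge(q/\rho)^6$. Then $q\le C(l+1)$. Set
$$
\lambda=\lambda_q,\quad A=q/\rho,\quad \mu_j=\lambda^j-\lambda^{j+2},\quad n_j=4^lA^{12j+2},\quad \pi_j=(2A^{12})^{-j}.
$$
Draw an independent integer $J$ with $\mathbb P(J=j)=\pi_j$ for $j\ge1$, and $J=0$ with the remaining probability. Define
$$
Q_l:=B(\lambda,n_0)-\mathbf 1_{J\ge1}\,\frac J{\pi_J}\,B(\mu_J,n_J). \tag{2.4}
$$
The second term cancels the bias of the first. Both of its factors are almost centered, so its size is of order $1/n_J$ rather than $1/\sqrt{n_J}$, up to the norm of the filter. This is why the cancellation only doubles the expected cost.

**Proposition 2.3** (Unbiased squared norm)**.** *Fix $x$ and write $Z=Z(x)$ and $s=s(x)<\infty$. The expected cost of $Q_l$ is at most $C4^l(l+1)^2$, and*
$$
\mathbb E\,Q_l=|Z|^2,\qquad \big\|Q_l-\langle Z,G\rangle^2\big\|_r\le C\big(2^{-l}s|Z|+4^{-l}s^2\big). \tag{2.5}
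$$
*The constant $C$ depends only on $p$.*

**The square root.** Fix a smooth non-decreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[4,\infty)$. Put
$$
\psi_0(y)=\sqrt{y_+}\,\chi(y),\qquad \psi_l(y)=\sqrt{y_+}\,\big(\chi(4^ly)-\chi(4^{l-1}y)\big),\quad l\ge1 .
$$
These functions are smooth, non-negative and Lipschitz. For $y\geq0$,
$$
0\le\sqrt y-\sum_{l=0}^L\psi_l(y)=\sqrt y\,\big(1-\chi(4^Ly)\big)\le2^{1-L}. \tag{2.6}
$$
For $l,i\ge0$, draw one scenario $X$ and, conditionally on it, $2^i$ independent copies of $Q_l$, each with its own $G$. Set $D_{l,0}=\psi_l(Q_l)$. For $i\ge1$, let $\bar Q'$ and $\bar Q''$ be the averages of the two halves of the sample, and set
$$
D_{l,i}=\psi_l\Big(\frac{\bar Q'+\bar Q''}2\Big)-\frac12\psi_l(\bar Q')-\frac12\psi_l(\bar Q'').
$$

**Proposition 2.4** (Variance estimate)**.** *Under Assumption 2.1, there is $C=C(p,K)$ such that for all $l,i\ge0$,*
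$$
\mathbb E\,D_{l,i}^2\le C\,4^{-l}\min\Big\{2^{-ir/2},\;2^{-l/6}+\mathbb P\big(|Z(X)|\le2^{-l/2}\big)\Big\}.
$$

Finally, put
$$
v_{l,i}=4^{-l}\min\{2^{-ir/2},(l+1)^{-\nu}\},\qquad c_{l,i}=4^l(l+1)^22^i .
$$
Draw a pair $(l,i)$ with probability $\omega_{l,i}$ proportional to $\sqrt{v_{l,i}/c_{l,i}}$, and return
$$
\hat I:=D_{l,i}/\omega_{l,i}. \tag{2.7}
$$

**Theorem 2.5.** *Let $d\ge1$ and $0<\epsilon\le1/2$.*

*(i) Under Assumptions 2.1 and 2.2, there is $C=C(p,K,\nu,K_\nu)$ such that*
$$
\mathbb E\,\hat I=I,\qquad \mathbb E\,\hat I^2\le C,\qquad \mathbb E[\text{cost of }\hat I]\le C .
$$
*An average of independent copies of $\hat I$ therefore has mean-squared error at most $\epsilon^2$ at expected cost $\mathcal O(\epsilon^{-2})$, uniformly in $d$.*

*(ii) Under Assumption 2.1 alone, a truncated version reaches mean-squared error $\epsilon^2$ at expected cost at most $C(p,K)\,\epsilon^{-2}\log^4(1/\epsilon)$.*

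All evaluation points are chosen before any value of $F$ is seen. Each shock in (2.2) is marginally standard Gaussian and takes $\mathcal O(d)$ operations on average to generate, as in a plain Monte-Carlo price.

*Proof of Theorem 2.5.* (i) The normalizing constant $\sum_{l,i}\sqrt{v_{l,i}/c_{l,i}}$ lies between $1$ and an absolute constant. By Propositions 2.3 and 2.4 and Assumption 2.2, $D_{l,i}$ has expected cost at most $Cc_{l,i}$ and second moment at most $Cv_{l,i}$. Thus $\mathbb E\hat I^2$ and the expected cost of $\hat I$ are both at most $C\sum_{l,i}\sqrt{v_{l,i}c_{l,i}}$.

Split the sum over $i$ at $2^i=(l+1)^{2\nu/r}$. Since $r>2$, both parts are geometric, and
$$
\sum_{i\ge0}\sqrt{v_{l,i}c_{l,i}}=(l+1)\sum_{i\ge0}2^{i/2}\min\{2^{-ir/4},(l+1)^{-\nu/2}\}\le C(l+1)^{1-\nu(\frac12-\frac1r)} . \tag{2.8}
$$
We have $\nu(\frac12-\frac1r)=\nu\frac{p-2}{2(p+2)}>2$, so the sum over $l$ converges.

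It follows that $\sum_{l,i}\mathbb E|D_{l,i}|=\mathbb E|\hat I|<\infty$, and $\mathbb E\hat I=\sum_l\sum_i\mathbb ED_{l,i}$. For fixed $l$, the sum over $i\le m$ telescopes to $\mathbb E\psi_l(\bar Q)$, where $\bar Q$ averages $2^m$ conditionally independent copies of $Q_l$. By (1.4) and (2.5), $\bar Q\to|Z(X)|^2$ in $L^1$ as $m\to\infty$. Hence $\sum_i\mathbb ED_{l,i}=\mathbb E\psi_l(|Z(X)|^2)$. Summing over $l$ and using (2.6) gives $\mathbb E\hat I=I$.

(ii) Take $\nu=0$ in $v_{l,i}$, and keep only the levels $l\le L=\lceil\log_2(4/\epsilon)\rceil$. By (2.6) the bias is at most $\epsilon/2$. By (2.8), the second moment and the expected cost of one copy are at most $CL^2$. It suffices to average $\lceil 2CL^2\epsilon^{-2}\rceil$ copies. □

### 2.2 Other nested estimators

We say that an algorithm has *independent shocks* if it works as follows. Before each evaluation it chooses a scenario $x$, possibly at random and in view of everything observed so far. It then receives a fresh standard Gaussian vector $Y$ and the value $F(x,Y,\xi)$. It may stop at any time and return any function of its observations. This covers plain, antithetic, randomized and adaptive MLMC applied to $FY$, as well as regressions and $U$-statistics built on the same samples.

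Let $\mathcal C_d$ be the class of problems in which $X$ is uniform on a finite set, $|F|=1$, and $|Z(x)|\ge1/6$ for all $x$. Assumptions 2.1 and 2.2 hold on $\mathcal C_d$ with absolute constants.

**Theorem 2.6.** *There is an absolute constant $c>0$ such that the following holds for all $d\ge1$ and $0<\epsilon\le1/400$.*

*(i) An algorithm with mean-squared error at most $\epsilon^2$ on $\mathcal C_d$ has worst-case expected cost at least $c\,\epsilon^{-2}$. If it has independent shocks, this cost is at least $c\sqrt d\,\epsilon^{-2}$.*

*(ii) Suppose that an algorithm makes at most $n$ evaluations, at arbitrary points, and returns a vector $u$ with $|u|\le1$. Then $\mathbb E\langle u,Z\rangle\le\sqrt{5(n+1)/d}$ for some problem of $\mathcal C_d$ with one scenario.*

Theorem 2.5(i) is thus optimal, and no reallocation of independent inner samples can match it. Part (ii) bears on the vector form $I\ge\mathbb E\langle\varphi(X),FY\rangle$, $|\varphi|\le1$, of the non-nested lower bound of [BDGZ20, Section 2.3]. Learning a direction $\varphi$ that captures a fixed fraction of $I$ can require order $d$ evaluations, although computing $I$ does not.

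### 2.3 The cost without a small ball estimate

Suppose that there is a single scenario, so that $I=|Z|$ is the margin due today. Let $\mathcal N_d(\epsilon)$ be the infimum of the worst-case expected cost over all algorithms that have mean-squared error at most $\epsilon^2$ whenever $|F|\le1$. The evaluation points may be chosen adaptively. The norm of the empirical mean shows that $\mathcal N_d(\epsilon)\le\lceil d\,\epsilon^{-2}\rceil$. So the canonical rate holds in each fixed dimension, but it does not hold uniformly.

**Theorem 2.7.** *There are absolute constants $c,C,\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$,*
$$
c\,\epsilon^{-2}\log(1/\epsilon)\le\sup_{d\ge1}\mathcal N_d(\epsilon)\le C\,\epsilon^{-2}\log(1/\epsilon).
$$

### 2.4 Proof of the estimate in Proposition 2.3

For a sequence $b(k)$ with $3^kb(k)$ bounded, write $\sum_kb(k)\phi_k=P_{1/3}\sum_k3^kb(k)\phi_k$. Then (1.3) and $\|\phi\|_2\le s$ give
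$$
\Big\|\sum_kb(k)\phi_k\Big\|_6\le s\,\sup_k3^k|b(k)| . \tag{2.9}
$$
Recall that $2r\le6$.

**Lemma 2.8.** *Let $\mu$ be a filter, $M=P_\mu\phi(G)$ and $\eta=s\|\mu\|/\sqrt n$. Then*
$$
\|B(\mu,n)-M^2\|_r\le C\big(\eta\|M\|_{2r}+\eta^2\big).
$$

*Proof.* Put $e=\hat E(\mu,n)-M$, $e'=\hat E'(\mu,n)-M$ and $w=\mathbb E[|e|^r\mid G]^{1/r}$. The function $h(y)=\mathbb E|F(x,y,\xi)|^r$ satisfies $\|h\|_{p/r}\le s^r$ by Jensen's inequality. Applying (1.4) conditionally on $G$ gives
$$
w^r\le C\,n^{-r/2}\|\mu\|^r\sum_a\frac{|c_a|}{\|\mu\|}\,P_{t_a}h(G).
$$
Since $t_a^2\le p/r-1$, inequality (1.3) gives $\|P_{t_a}h\|_2\le s^r$. Therefore $\|w\|_{2r}=\|w^r\|_2^{1/r}\le C\eta$.

Now $B(\mu,n)-M^2=Me+Me'+ee'$. Conditioning on $G$, we find
$$
\|Me\|_r=\|Me'\|_r=\|Mw\|_r\le\|M\|_{2r}\|w\|_{2r},\qquad \|ee'\|_r=\|w\|_{2r}^2 ,
$$
where the last identity uses conditional independence. □

We now prove Proposition 2.3. The expected cost is $2n_0+2\sum_{j\ge1}\pi_jn_j=4n_0=4^{l+1}A^2$, as required. By (2.1) and the choice of $q$,
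$$
\sup_{k\ne1}3^k|\hat\lambda(k)|\le2^{-l}A^{-5}. \tag{2.10}
$$

▷ *The main term.* By (2.9) and (2.10), $P_\lambda\phi(G)=\langle Z,G\rangle+\beta$ with $\|\beta\|_{2r}\le2^{-l}s$. Also $\|\langle Z,G\rangle\|_{2r}\le C|Z|$ and $\|\lambda\|/\sqrt{n_0}=2^{-l}$. Lemma 2.8 and Hölder's inequality yield
$$
\|B(\lambda,n_0)-\langle Z,G\rangle^2\|_r\le C(2^{-l}s|Z|+4^{-l}s^2).
$$

▷ *The correction.* The multiplier $\hat\mu_j=\hat\lambda^j(1-\hat\lambda^2)$ vanishes at $k=1$. So (2.9) and (2.10) give $\|P_{\mu_j}\phi\|_{2r}\le2^{-l}A^{-5j}s$. Moreover $\|\mu_j\|\le2A^{j+2}$, whence $\|\mu_j\|/\sqrt{n_j}\le2^{1-l}A^{1-5j}$. By Lemma 2.8,
$$
\|B(\mu_j,n_j)\|_r\le C\,4^{-l}s^2A^{2-10j}.
$$
The $r$-th moment of the second term of (2.4) is thus at most
$$
C(4^{-l}s^2)^r\sum_{j\ge1}j^r(2A^{12})^{j(r-1)}A^{(2-10j)r}\le C(4^{-l}s^2)^r\sum_{j\ge1}j^3\,4^jA^{6-6j},
$$
where we used $r\le3$. Since $A\ge6$, the last series is bounded by an absolute constant. This proves the inequality in (2.5).

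▷ *The mean.* For $u\in[0,1]$,
$$
u-\sum_{j\ge1}j\,u^j(1-u)^2=\mathbf 1_{u=1}.
$$
Apply this to $u=\hat\lambda(k)^2$, which equals $1$ for $k=1$ and is smaller than $1$ otherwise. Multiply by $\|\phi_k\|_2^2$ and sum over $k$. Tonelli's theorem gives
$$
|Z|^2=\|P_\lambda\phi\|_2^2-\sum_{j\ge1}j\,\|P_{\mu_j}\phi\|_2^2 .
$$
By (2.3) and the integrability just proved, the right-hand side equals $\mathbb EQ_l$. □

### 2.5 Proof of the variance estimate in Proposition 2.4

We work conditionally on $X=x$, and integrate in $x$ at the end of each step, using $\mathbb E[s(X)^{2r}]\le1+K$. By (2.5), $\|Q_l\|_r\le C(|Z|^2+4^{-l}s^2)$. Put $\alpha=4^l|Z|^2$ and, for $i\ge1$,
$$
e=\max\big\{|4^l\bar Q'-\alpha|,\ |4^l\bar Q''-\alpha|\big\}.
$$
Then (1.4) gives
$$
\|e\|_r\le C\,2^{-i/2}(\alpha+s^2). \tag{2.11}
$$

▷ *The level $l=0$.* Here the minimum in the statement equals $2^{-ir/2}$. We have $D_{0,0}^2\le|Q_0|$, which settles $i=0$. The first two derivatives of $\psi_0$ are bounded, and the linear term of its Taylor expansion at $\alpha$ cancels in $D_{0,i}$. Hence $D_{0,i}^2\le C\min\{e^2,e^4\}\le Ce^r$ for $i\ge1$. We conclude by (2.11) and $\alpha\le s^2$.

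▷ *Decay in $i$ for $l\ge1$.* We have $\psi_l(y)=2^{-l}\Psi(4^ly)$ for a fixed smooth function $\Psi$ supported in $[1,16]$. In particular $|D_{l,i}|\le C2^{-l}$, which settles $i=0$. For $i\ge1$ we claim that
$$
2^l|D_{l,i}|\le C\min\Big\{1,\frac e{1+\alpha}\Big\}^2 .
$$
If $\alpha\le32$, this follows from Taylor's formula and the boundedness of $\Psi$. If $\alpha>32$, then $D_{l,i}=0$ unless $e\ge\alpha/2$, and boundedness is enough. Since $r\le4$, (2.11) now gives
$$
4^l\,\mathbb ED_{l,i}^2\le C\,\frac{\mathbb E[e^r]}{(1+\alpha)^r}\le C\,2^{-ir/2}(1+s^2)^r .
$$

▷ *Decay in $l$.* Let $l\ge1$. The scenarios with $|Z|\le2^{-l/2}$ contribute at most $C4^{-l}\,\mathbb P(|Z(X)|\le2^{-l/2})$. Suppose now that $|Z|>2^{-l/2}$. The variable $D_{l,i}$ vanishes unless one of at most three averages $\bar Q$ of copies of $Q_l$ satisfies $\bar Q\le16\cdot4^{-l}$.

By (2.5), each such average can be written $\bar Q=|Z|^2(\Gamma+R)$. Here $\Gamma$ is an average of squared standard Gaussian variables, and $\mathbb E|R|\le C2^{-l/2}(1+s^2)$. If $\bar Q\le16\cdot4^{-l}$, then $\Gamma+R\le16\cdot2^{-l}$. So either $|R|\ge2^{-l/3}$ or $\Gamma\le17\cdot2^{-l/3}$.

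If $\Gamma\le u$, at least half of its terms are at most $2u$. Markov's inequality, applied to the number of such terms, gives $\mathbb P(\Gamma\le u)\le C\sqrt u$ for every sample size. Applying Markov's inequality to $|R|$ as well, we obtain
$$
\mathbb P(D_{l,i}\ne0)\le C(1+s^2)\,2^{-l/6}.
$$
Together with $|D_{l,i}|\le C2^{-l}$, this completes the proof. □

## 3 Application to initial margin computations

### 3.1 European portfolios

Let $W$ be a $d$-dimensional Brownian motion. Consider any number of assets
$$
S^a_t=S^a_0\exp\big((r_0-|\sigma_a|^2/2)t+\langle\sigma_a,W_t\rangle\big),\qquad\sigma_a\in\mathbb R^d,
$$
and a portfolio that pays $\Phi(S_T)$ at time $T$. Write $e^{-r_0T}\Phi(S_T)=H(W_T)$ and $u(t,w)=\mathbb E\,H(w+W_{T-t})$. The discounted sensitivity vector is $e^{-r_0t}Z_t=\nabla u(t,W_t)$.

As in [BDGZ20, Section 3], margin is posted up to a date $\tilde T<T$, and we sample the time integral with an independent variable $U$, uniform on $[0,\tilde T]$. By the likelihood ratio formula, (1.1) equals (1.2) with
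$$
X=(U,W_U),\qquad F((t,w),y)=\frac{H(w+\sqrt{T-t}\,y)}{\sqrt{T-t}} .
$$
One evaluation of $F$ is one evaluation of $\Phi$.

**Theorem 3.1.** *Fix $p\in(2,4]$, $\nu>4\frac{p+2}{p-2}$, dates $0<\tilde T<T$ and $b>0$. Let $d\ge1$, and let $H$ be any measurable function with*
$$
\|H(W_T)\|_{2p}\le1,\qquad I\ge b .
$$
*Then Assumptions 2.1 and 2.2 hold with constants that depend only on $(p,\nu,T,\tilde T,b)$. Hence the estimator (2.7) is unbiased, and averaging it reaches mean-squared error $\epsilon^2\le 1/4$ with at most $C(p,\nu,T,\tilde T,b)\,\epsilon^{-2}$ expected payoff evaluations.*

The estimator does not use $b$, and the bound on $H$ only fixes the monetary unit. The expansion (3.2) below shows that $I>0$ unless $H$ is almost everywhere constant. Since $\nabla u(t,W_t)$ is a martingale, $I\ge|Z_0|$. So a lower bound on today's margin is one sufficient condition for $I\ge b$.

### 3.2 Technical results required in the proof of Theorem 3.1

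We need a small ball estimate that involves neither the dimension nor the location of the zeros of the delta. Dimension-free estimates are known for polynomials [CW01] and for analytic functions on a ball [NSV03]. Like the latter work, we reduce to one complex variable. The restriction to random Gaussian circles is a device used for polynomials in [Kan11].

**Proposition 3.2.** *Let $f:\mathbb R^d\to\mathbb R^m$ have chaos expansion $\sum_kf_k$. Assume that $\|f\|_2=1$ and $\|f_k\|_2\le A_0\kappa^k$ for all $k$, with $0<\kappa<1$. Then for every $\nu\ge1$,*
$$
\big\|\log^+(1/|f|)\big\|_\nu\le C(\nu,A_0,\kappa).
$$

The proof uses a standard weak form of Harnack's inequality.

**Lemma 3.3.** *Let $\Omega=\{\theta\in\mathbb C:|\operatorname{Im}\theta|<\delta\}$ and $\nu\ge1$. There is $C_*=C_*(\nu,\delta)$ such that every continuous superharmonic function $g\ge0$ on $\Omega$ satisfies*
$$
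\Big(\frac1{2\pi}\int_0^{2\pi}g(\theta)^\nu\,\mathrm d\theta\Big)^{1/\nu}\le C_*\min_{[0,2\pi]}g .
$$

*Proof.* By the Riesz decomposition [Ran95, Section 4.5], $g=h+\int \mathcal G(\cdot,w)\,\mu(\mathrm dw)$. Here $h\ge0$ is harmonic, $\mathcal G$ is the Green function of $\Omega$, and $\mu\ge0$. The left-hand side of the claim is subadditive by Minkowski's inequality, and the right-hand side is superadditive. It therefore suffices to treat $h$ and $\mathcal G(\cdot,w)$, uniformly in $w$.

For $h$, and for $w$ at distance at least $\delta/2$ from $[0,2\pi]$, use Harnack's inequality in the open $\delta/2$-neighbourhood of the segment. For the remaining $w$, both $w$ and $\theta$ lie in a fixed compact subset of $\Omega$. On that set $c\le\mathcal G(\theta,w)\le C+\log^+(1/|\theta-w|)$, and the upper bound is bounded in $L^\nu(\mathrm d\theta)$ uniformly in $w$. □

*Proof of Proposition 3.2.* Constants depend only on $(\nu,A_0,\kappa)$. Fix $\eta\in(0,1)$ and independent standard Gaussian vectors $Y_1,Y_2,\dots$ Put
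$$
\Lambda_N=\min_{1\le a\le N}\log^+\frac1{\max\{\eta,|f(Y_a)|\}} .
$$
These variables are bounded. We shall bound $\|\Lambda_1\|_\nu$ uniformly in $\eta$.

▷ *A doubling inequality.* Choose $\delta>0$ with $e^\delta\kappa<1$. For $a\le N$, the function $\theta\mapsto f_k(Y_a\cos\theta+Y_{N+a}\sin\theta)$ is a trigonometric polynomial of degree at most $k$. By Parseval's identity and rotation invariance, the expected sum of the squared norms of its coefficients is $\|f_k\|_2^2$. Its supremum over $\Omega$ therefore has expectation at most $e^{k\delta}\sqrt{2k+1}\,\|f_k\|_2$.

Summing over $k$, we obtain almost surely a holomorphic function $\mathsf f_a:\Omega\to\mathbb C^m$, bounded by a random variable $M_a$ with $\mathbb EM_a\le C$. For each real $\theta$, we have $\mathsf f_a(\theta)=f(Y_a\cos\theta+Y_{N+a}\sin\theta)$ almost surely. Set
$$
M=1+\sum_{a\le N}M_a,\qquad v=\log\max\{\eta,|\mathsf f_1|,\dots,|\mathsf f_N|\},\qquad g=\log M-v .
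$$
The function $v$ is continuous and subharmonic, so $g$ satisfies the hypotheses of Lemma 3.3. With $v^-=\max\{-v,0\}$, we have $v^-\le g\le\log M+v^-$.

For each real $\theta$, the variable $v^-(\theta)$ has the law of $\Lambda_N$. Moreover $\min\{v^-(0),v^-(\pi/2)\}=\Lambda_{2N}$. Lemma 3.3 gives
$$
\Big(\frac1{2\pi}\int_0^{2\pi}v^-(\theta)^\nu\,\mathrm d\theta\Big)^{1/\nu}\le C_*(\Lambda_{2N}+\log M).
$$
Since $\mathbb E[M/N]\le C$, taking $L^\nu$ norms yields
$$
\|\Lambda_N\|_\nu\le C_*\big(\|\Lambda_{2N}\|_\nu+\log N+C\big). \tag{3.1}
$$

▷ *Closing the iteration.* Choose $p'>2$ with $\sqrt{p'-1}\,\kappa<1$. By (1.3), $\|f\|_{p'}\le\sum_k(p'-1)^{k/2}A_0\kappa^k\le C$. Since $\mathbb E[|f|^2\mathbf 1_{|f|\ge1/2}]\ge3/4$, Hölder's inequality gives $\mathbb P(|f|\ge1/2)\ge c_0>0$.

We have $\Lambda_N\le\log2$ unless $|f(Y_a)|<1/2$ for all $2\le a\le N$. In every case $\Lambda_N\le\Lambda_1$. By independence,
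$$
\|\Lambda_N\|_\nu\le\log2+(1-c_0)^{(N-1)/\nu}\|\Lambda_1\|_\nu .
$$
Applying (3.1) $j$ times, and then this bound with $N=2^j$, we get
$$
\|\Lambda_1\|_\nu\le C(j)+C_*^{\,j}(1-c_0)^{(2^j-1)/\nu}\|\Lambda_1\|_\nu .
$$
The last coefficient is at most $1/2$ for some $j=j(\nu,A_0,\kappa)$. Thus $\|\Lambda_1\|_\nu\le2C(j)$. Letting $\eta\downarrow0$ concludes the proof, by monotone convergence. □

### 3.3 Proof of Theorem 3.1

▷ Jensen's inequality gives $\mathbb E[s(X)^{2p}]\le(T-\tilde T)^{-p}$, which is Assumption 2.1.

▷ We turn to Assumption 2.2. Let $\sum_kH_k$ be the chaos expansion of $y\mapsto H(\sqrt T\,y)$. Then $u(t,\sqrt t\,y)=\sum_k(t/T)^{k/2}H_k(y)$. For $0<t\le\tilde T$, differentiation gives
$$
z_t(y):=\nabla u(t,\sqrt t\,y)=\sum_{k\ge0}(t/\tilde T)^{k/2}f_k(y),\qquad f_k=T^{-1/2}(\tilde T/T)^{k/2}\,\nabla H_{k+1}. \tag{3.2}
$$
The function $f_k$ lies in the $k$-th chaos, and $\|\nabla H_{k+1}\|_2=\sqrt{k+1}\,\|H_{k+1}\|_2\le\sqrt{k+1}$. Hence $\|f_k\|_2\le A_1\kappa^k$, with $\kappa=(\tilde T/T)^{1/4}$ and $A_1=A_1(T,\tilde T)$.

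The norm $\|z_t\|_2$ is non-decreasing in $t$, so $\sum_k\|f_k\|_2^2=\|z_{\tilde T}\|_2^2\ge I^2\ge b^2$. In view of the geometric decay, there are $k_0$ and $c_1\in(0,1]$, depending only on $(T,\tilde T,b)$, such that $\|f_k\|_2\ge c_1$ for some $k\le k_0$. Consequently
$$
\|z_t\|_2\ge c_1(t/\tilde T)^{k_0/2}.
$$
The $k$-th chaos component of $z_t/\|z_t\|_2$ has norm at most $1$ for $k\le k_0$, and at most $A_1\kappa^k/c_1$ for $k>k_0$. Proposition 3.2 therefore applies to this function with $A_0=\max\{\kappa^{-k_0},A_1/c_1\}$, uniformly in $t$.

Finally, $Z(X)=z_U(W_U/\sqrt U)$, and $W_U/\sqrt U$ is standard Gaussian given $U$. We have
$$
\log^+\frac1{|Z(X)|}\le\log^+\frac{\|z_U\|_2}{|z_U(W_U/\sqrt U)|}+\frac{k_0}2\log\frac{\tilde T}U+\log\frac1{c_1},
$$
where $\|z_U\|_2$ denotes $\|z_t\|_2$ at $t=U$. Each term on the right is bounded in $L^\nu$ by a constant of the required kind. Markov's inequality, applied to $1+\log^+(1/|Z(X)|)$, gives Assumption 2.2. The last statement follows from Theorem 2.5(i). □

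### 3.4 Other models and aggregation matrices

The form (1.2) also covers adapted likelihood ratio weights, such as Bismut–Elworthy–Li weights on a time grid. Suppose that a payoff $\Xi$ is a function of $x$ and of independent standard Gaussian vectors $N_1,\dots,N_m$, and that
$$
Z(x)=\mathbb E\Big[\Xi\;m^{-1/2}\sum_{j=1}^ma_j^{\top}N_j\Big].
$$
Here each matrix $a_j$ is a known function of $(x,N_1,\dots,N_{j-1})$, with operator norm at most one. Take independent standard Gaussian vectors $G_j,G'_j$, and generate the increments recursively by
$$
N_j=a_jG_j+(\mathrm{Id}-a_ja_j^\top)^{1/2}G'_j .
$$
Given the earlier draws, $(G_j,N_j)$ is Gaussian with standard marginals and cross-covariance $a_j^\top$. So the $N_j$ have the right joint law, and $\mathbb E[G_j\mid N_1,\dots,N_m]=a_j^\top N_j$.

It follows that $Z(x)=\mathbb E[\Xi\,Y]$ with $Y=m^{-1/2}\sum_jG_j$. The remaining noise $\xi=(G_j-Y/\sqrt m,\,G'_j)_j$ is independent of $Y$. Theorem 2.5 then bounds the number of simulated paths, but its assumptions must be checked for the model at hand.

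With $m=1$ and a constant matrix $a$, the same construction replaces the Euclidean norm of a sensitivity vector $z$ by the variance–covariance aggregate $\sqrt{z^\top aa^\top z}$.

## 4 Conclusion

Under a moment condition and a logarithmic small ball condition, the Initial Margin correction has an unbiased estimator whose variance and expected number of payoff evaluations do not depend on the number of risk factors. Both conditions hold for non-constant European portfolios with a moment above four in the Black–Scholes model, when margin stops before maturity. The inner shocks must be dependent to achieve this.

The results count evaluations of a black-box payoff. The constants in the proofs are large, and we make no claim about the dimension at which the estimator becomes faster in practice. Without the small ball condition, the worst-case cost of the nested problem is determined here only up to logarithms: it lies between $\epsilon^{-2}\log(1/\epsilon)$ and $\epsilon^{-2}\log^4(1/\epsilon)$.

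## A Technical proofs

### A.1 Proof of Theorem 2.6 on independent shocks

The idea of adding up information scenario by scenario follows Lee and Valiant [LV21].

Let $X$ be uniform on $\{1,\dots,N\}$. Give the scenarios independent labels $(\sigma_x,e_x)$. The vector $e_x$ is uniform on $\{\pm d^{-1/2}\}^d$, and $\sigma_x$ is an independent sign with mean $\delta$. Denote the resulting law by $\mathbb P_\delta$. Let $F(x,y,\xi)$ be a sign with mean $\zeta_x\operatorname{sgn}\langle e_x,y\rangle$, where $\zeta_x=(3+\sigma_x)/8$. Then $Z(x)=\sqrt{2/\pi}\,\zeta_xe_x$, so the problem belongs to $\mathcal C_d$.

Work under $\mathbb P_0$. Given the observations, the labels remain independent. Each evaluation multiplies the likelihood of one label by a factor proportional to $1+F\zeta\operatorname{sgn}\langle e,y\rangle\in[\frac12,\frac32]$. After $n$ visits to a scenario, its posterior therefore has density at most $3^n$ with respect to the prior.

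For $|u|\le1$, the sub-Gaussian bound for sums of random signs gives $\mathbb E\exp(d\langle e,u\rangle^2/4)\le\sqrt2$ under the prior. Write $\mathbb E'$ for the posterior expectation. By Jensen's inequality,
$$
\mathbb E'\langle e,u\rangle^2\le\frac4d\log(3^n\sqrt2)\le\frac{5(n+1)}d. \tag{A.1}
$$
This holds however the evaluation points were chosen. With $N=1$, it proves (ii).

For (i), let $M_x$ be the final posterior mean of $\sigma_x$, and let $n_x$ be the number of visits to $x$. The likelihood ratio of all observations under $\mathbb P_\delta$, relative to $\mathbb P_0$, is $\prod_x(1+\delta M_x)$. We have $\mathbb E_0M_x=0$, and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. For $\delta\le1/2$, the Kullback–Leibler divergence between the laws of the observations thus satisfies
$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\delta)\le\delta^2\sum_x\mathbb E_0M_x^2. \tag{A.2}
$$

Take $\delta=200\epsilon$ and $N\ge\epsilon^{-2}$. The means of $I$ under the two laws differ by at least $19\epsilon$, and its standard deviations are at most $\epsilon$. So the output of the algorithm is within $2\epsilon$, in $L^2$, of the relevant mean. Thresholding at the midpoint gives a test with both error probabilities below $1/20$. By Pinsker's inequality, the left-hand side of (A.2) is at least $1$. Since $M_x^2\le n_x$, the first bound of (i) follows.

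Now suppose that the shocks are independent. Consider a scenario that has been visited $n$ times, and put $w=(\sigma-\mathbb E'\sigma)\zeta$, so that $|w|\le1$. By Bayes' formula, the next visit changes the posterior mean of $\sigma$ by
$$
\frac{F\;\mathbb E'[w\operatorname{sgn}\langle e,Y\rangle]}{1+F\;\mathbb E'[\zeta\operatorname{sgn}\langle e,Y\rangle]} .
$$
The denominator is at least $1/2$. Let $(w',e')$ be an independent posterior copy of $(w,e)$. Since $Y$ is a fresh Gaussian vector, the conditional second moment of the increment is at most
$$
\frac8\pi\,\mathbb E'\big[ww'\arcsin\langle e,e'\rangle\big]\le4\big(|\mathbb E'[we]|^2+\mathbb E'\langle e,e'\rangle^2\big)\le\frac{40(n+1)}d .
$$
Here we used $|\arcsin t-t|\le t^2$ and (A.1).

The posterior mean is a bounded martingale. Frozen after $\lfloor\sqrt d\rfloor$ visits to $x$, it has second moment at most $40\,\mathbb E_0n_x/\sqrt d$. It differs from $M_x$ only if $n_x>\sqrt d$, an event of probability at most $\mathbb E_0n_x/\sqrt d$. Hence $\mathbb E_0M_x^2\le41\,\mathbb E_0n_x/\sqrt d$. Inserting this in (A.2) gives $\mathbb E_0\sum_xn_x\ge\sqrt d/(41\delta^2)$. □

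### A.2 Proof of the upper bound in Theorem 2.7

After randomized rounding, which leaves $\phi$ unchanged, we may assume that $F=\pm1$. Let $L=\lceil\log_2(1/\epsilon)\rceil$, $0\le l\le L$ and $n=L4^l$. Use $n$ evaluations to form
$$
V=\frac{c_0}{\sqrt n}\sum_{a=1}^nF(Y_a,\xi_a)\,Y_a+\sqrt{1-c_0^2}\;G,
$$
where $c_0$ is a small absolute constant. Then $\langle Z,V\rangle$ has mean $c_0\sqrt n\,|Z|^2$ and variance at most $|Z|^2$.

▷ *The density of $V$.* Relative to the Gaussian measure, $FY$ has density $1+\frac12(\phi(y)-\phi(-y))\le 2$. Hence
$$
m(a):=\mathbb E\,e^{\langle a,FY\rangle-|a|^2/2}=1+\langle Z,a\rangle+\sum_{k\ge3}\langle b_k,a^{\otimes k}\rangle ,
$$
where the $b_k$ are symmetric tensors with $k!\,|b_k|^2\le\|\phi_k\|_2^2\le1$.

The vector $V$ has a bounded density $\mathcal D$ relative to the Gaussian measure, and its corresponding transform is $m(c_0a/\sqrt n)^n$. Write this as $\sum_k\langle B_k,a^{\otimes k}\rangle$ with symmetric $B_k$. Then $\|\mathcal D\|_2^2=\sum_kk!\,|B_k|^2$.

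The norm of a symmetrized tensor product is at most the product of the norms. Also $1+|Z|t+\sum_{k\ge3}t^k/\sqrt{k!}\le e^{|Z|t+C_0t^2}$ for $t\ge0$ and an absolute constant $C_0$. Therefore
$$
|B_k|\,t^k\le\exp\big(c_0\sqrt n\,|Z|t+C_0c_0^2t^2\big)\le\exp\big(n|Z|^2+(C_0+1)c_0^2t^2\big).
$$
Take $t=3\sqrt k$. For small $c_0$ this gives $\sqrt{k!}\,|B_k|\le2^{-k}e^{n|Z|^2}$. If $|Z|\le2^{-l}$, we conclude that $\|\mathcal D\|_2\le2e^L$.

▷ *An estimate of $|Z|^2$.* Take $\rho=1/6$ and $q=C_1L$, with $C_1$ a large integer. Let $R_l=\hat E(\lambda_q,n)/(c_0\sqrt n)$, computed with $V$ in place of $G$ in (2.2). Its total cost is $2n$.

Assume that $|Z|\le2^{-l}$, and put $\beta=P_{\lambda_q}\phi-\phi_1$. By (2.1) and (2.9), for $C_1$ large enough,
$$
\mathbb E\,\beta(V)^2\le\|\mathcal D\|_2\|\beta\|_4^2\le2e^L(6q\,2^{-q})^2\le\big(c_04^{-L}/100\big)^2 .
$$
Given $V$, the variance of $\hat E(\lambda_q,n)$ is at most $(6q)^2/n$. Thus
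$$
\big|\mathbb ER_l-|Z|^2\big|\le\frac{4^{-L}}{100},\qquad \operatorname{Var}R_l\le C\Big(\frac{|Z|^2}n+16^{-L}+\frac{q^2}{n^2}\Big)\le C16^{-l}. \tag{A.3}
$$

▷ *Finding the scale.* For $l=0,1,\dots,L$ in turn, compute a median of means from $C(L-l+1)$ copies of $R_l$. If $|Z|\le2^{-l}$, then by (A.3) it lies within $4^{-l}/16$ of $|Z|^2$, except with probability at most $8^{l-L}$. Stop at the first $l$ for which it exceeds $4^{-l}/8$. Then average $4^{L-l}$ fresh copies of $R_l$, project the result on $[0,4^{-l}]$, and return its square root. If the search never stops, return $0$. The total cost is at most $CL4^L$.

Let $l_*$ be the largest $l\le L$ with $|Z|\le2^{-l}$. If a median computed at a stage $l\le l_*$ is inaccurate, the final error is at most $2^{-l}$. These events contribute at most $\sum_{l\le L}4^{-l}8^{l-L}\le2\cdot4^{-L}$ to the mean-squared error. Otherwise there are two cases.

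- The search stops at some $l\le l_*$. Then $|Z|^2\ge4^{-l}/16$. By (A.3), the conditional mean-squared error is at most $C(16^{-l}4^{l-L}+16^{-L})/|Z|^2\le C4^{-L}$.
- The search passes $l_*$. Then $|Z|^2\le\frac3{16}4^{-l_*}$, which forces $l_*=L$. The output is $0$ and the error is at most $2^{-L}$.

Replacing $\epsilon$ by a constant multiple of it completes the proof. □

### A.3 Proof of the lower bound in Theorem 2.7

Let $\mathcal N=\sup_d\mathcal N_d(\epsilon)$, which is finite by Section A.2. Put $n=\lceil10(\mathcal N+1)\rceil+10^6$. Let $q$ be the largest odd integer not exceeding $\frac14\log n$, so that $q\ge3$. Let $z=60\epsilon\le1$.

▷ *Two random payoffs.* Let $h_0$ be a centered Gaussian polynomial on the unit sphere with covariance $S_0(\langle\theta,\theta'\rangle)$, where $S_0(t)=q^{-1}\sum_{k=2}^qt^k$. Let $h_1(\theta)=h_0(\theta)+z\langle g,\theta\rangle$, with $g$ an independent standard Gaussian vector. Its covariance function is $S_1(t)=S_0(t)+z^2t$. Under hypothesis $j\in\{0,1\}$, take
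$$
F(y,\xi)=\operatorname{sgn}\big(h_j(y/|y|)+\xi\big),\qquad\xi\text{ standard Gaussian},
$$
where $0/|0|$ stands for a fixed unit vector.

Let $\tau$ be the inner product of two independent uniform unit vectors. Then $\mathbb E\tau^2=1/d$ and $\mathbb E|\tau|^3=\mathcal O(d^{-3/2})$. Averaging over the field gives
$$
\mathbb E|Z|^2=(\mathbb E|Y|)^2\,\mathbb E\Big[\tau\,\frac2\pi\arcsin\frac{S_j(\tau)}{1+S_j(1)}\Big]\xrightarrow[d\to\infty]{}z_j^2:=\frac2\pi\,\frac{S_j'(0)}{1+S_j(1)} .
$$
Here $z_0=0$ and $z_1\ge z/3=20\epsilon$. Under hypothesis 1 we also have $\mathbb E\langle Z,g\rangle=z_1\mathbb E|Y|$, so that $\mathbb E|Z-z_1g/\sqrt d|^2\to0$. In both cases, therefore, $|Z|\to z_j$ in $L^2$.

Fix a large $d$, and an algorithm with mean-squared error at most $\epsilon^2$ and expected cost at most $\mathcal N+1$. Its output is within $2\epsilon$ of $z_j$ in $L^2$. Threshold it at $z_1/2$, and interrupt it after $n$ evaluations. This gives a test with both error probabilities at most $0.04+0.1$.

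We may assume that the test makes exactly $n$ evaluations, in directions $\theta_1,\dots,\theta_n$, and sees the real numbers $O_a=h_j(\theta_a)+\xi_a$ rather than their signs. By Pinsker's inequality, the two laws of its observations satisfy $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\ge1$.

▷ *The likelihood ratio.* Let $\Theta$ be the matrix with rows $\theta_a$, and put
$$
\Sigma=\mathrm{Id}+\big(S_0(\langle\theta_a,\theta_b\rangle)\big)_{a,b},\qquad M=\Theta^\top\Sigma^{-1}\Theta,\qquad v=\Theta^\top\Sigma^{-1}O .
$$
Integrating over $g$, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is
$$
\det(\mathrm{Id}+z^2M)^{-1/2}\exp\Big(\frac{z^2}2\,v^\top(\mathrm{Id}+z^2M)^{-1}v\Big).
$$
This formula is valid for adaptively chosen directions, since the rule that chooses them is the same under both hypotheses.

Let $\Sigma=\mathsf L\mathsf L^\top$ be the Cholesky factorization. Under $\mathbb P_0$, the coordinates of $\mathsf L^{-1}O$ are the successive standard Gaussian innovations. Row $a$ of $\mathsf L^{-1}\Theta$ is known before $O_a$ is observed. Hence $\mathbb E_0|v|^2=\mathbb E_0\operatorname{tr}M\le n$. If $\mu$ is a deterministic bound on the operator norm of $M$, it follows that
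$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le\frac{z^2}2\,\mathbb E_0\big[\operatorname{tr}M-(1-z^2\mu)|v|^2\big]\le\frac12z^4\mu\,n. \tag{A.4}
$$

▷ *The norm of $M$.* Fix a unit vector $u$. Let $t_a=\langle u,\theta_a\rangle$ and $t^{(k)}=(t_a^k)_a$. Projecting $\theta_a^{\otimes k}$ on $u^{\otimes k}$ shows that $\Sigma\succeq\mathrm{Id}+q^{-1}\sum_{k=2}^qt^{(k)}t^{(k)\top}$. By the Cauchy–Schwarz inequality, for any real numbers $c_2,\dots,c_q$,
$$
u^\top Mu=t^{(1)\top}\Sigma^{-1}t^{(1)}\le\sum_{a=1}^n\Big(t_a-\sum_{k=2}^qc_kt_a^k\Big)^2+q\sum_{k=2}^qc_k^2 .
$$
Choose the $c_k$ so that $t-\sum_kc_kt^k=q^{-1}\sin(q\arcsin t)$. This is possible because $q$ is odd: $\sin(q\arcsin t)$ is then a Chebyshev polynomial up to sign, and the absolute values of its coefficients sum to at most $3^q$. We may thus take
$$
\mu=n/q^2+9^q\le Cn/\log^2n .
$$

Now (A.4) gives $n/\log n\ge c\,\epsilon^{-2}$. For small $\epsilon$, this implies $\mathcal N\ge c\,\epsilon^{-2}\log(1/\epsilon)$. □
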